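# Preconditioned Landweber iteration in Hilbert scales: restarts and the maximal smoothness range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egger and Neubauer proved the rate $O(\delta^{u/(a+u)})$ for nonlinear Landweber iteration preconditioned by $L^{-2s}$, $-a/2\le s\le0$, under a small source condition of order $(a-b)/\beta<u\le b+2s$. Here $a$ describes the smoothing of the derivative, and $b,\beta$ describe its Hölder continuity. This range is empty for the strongest preconditioner $s=-a/2$. Under the same hypotheses on the operator and the same smallness assumption, we show that a restarted, linearized version of the iteration attains the rate, with the same order of steps, whenever
$$u>0,\qquad \beta u\ge a-b,\qquad (1-\beta)u\le b+2s.$$
For every other $u>0$ we construct an admissible operator for which no method attains the rate uniformly on the source set. The original iteration can saturate at $u=b+2s$. Under two additional conditions, which we verify for a coefficient problem, it also attains the rate for $s=-a/2$.

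## 1 Introduction

We consider an ill-posed equation
$$F(x)=y,\tag{1.1}$$
where $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$ acts between real Hilbert spaces, and the available data satisfy
$$\|y^\delta-y\|\le\delta,\qquad \delta>0.\tag{1.2}$$
Let $(\mathcal X_r)_{r\in\mathbb R}$, with norms $\|x\|_r=\|L^rx\|$, be the Hilbert scale generated by an unbounded, selfadjoint, strictly positive operator $L$. Throughout,
$$a>0,\quad -a/2\le s\le0,\quad 0\le b\le a,\quad 0<\beta\le1,\quad u>0,\quad \sigma:=a+s.$$

Building on [6, 14], Egger and Neubauer [3] analyzed the iteration
$$x_{k+1}^\delta=x_k^\delta+L^{-2s}F'(x_k^\delta)^*(y^\delta-F(x_k^\delta)),\qquad x_0^\delta=x_0,\tag{1.3}$$
terminated by the discrepancy principle. We write $k_*$ for the first index with
$$\|y^\delta-F(x_{k_*}^\delta)\|\le\tau\delta.\tag{1.4}$$
Their main result [3, Proposition 3.5, Theorem 3.6] assumes $\|F'(x^\dagger)h\|\le\overline m\|h\|_{-a}$ at a solution $x^\dagger$, a Hölder condition on $F'$ with parameters $b,\beta$, a small source element of order $u$, and $\tau>2$. It gives the error $O(\delta^{u/(a+u)})$ after $O(\delta^{-2\sigma/(a+u)})$ steps, provided that
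$$\frac{a-b}{\beta}<u\le b+2s.\tag{1.5}$$
Lowering $s$ thus saves steps but narrows the range of $u$, and nothing is left at $s=-a/2$. On the basis of experiments, the authors suggested that the upper restriction might sometimes be relaxed.

In general it cannot be relaxed for (1.3), as Example 4.1 shows. We therefore freeze the linearization and restart from $x_0$ whenever the tolerance is halved. Fix $\tau>1$, let $N\ge0$ be the least integer with $\|y^\delta-F(x_0)\|\le\tau2^N\delta$, and put $\delta_n=2^{N-n}\delta$ and $z_0=x_0$. For $n=1,\dots,N$, set $K_n=F'(z_{n-1})$, $x_{n,0}=x_0$ and
$$x_{n,k+1}=x_{n,k}+L^{-2s}K_n^*\big(y^\delta-F(z_{n-1})-K_n(x_{n,k}-z_{n-1})\big).\tag{1.6}$$
The $n$th cycle ends with $z_n:=x_{n,k_n}$, where $k_n$ is the first index such that
$$\|y^\delta-F(z_{n-1})-K_n(x_{n,k_n}-z_{n-1})\|\le\tau\delta_n.\tag{1.7}$$
The output is $z_N$. No knowledge of $u$, $b$ or $\beta$ is used.

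Under the hypotheses of [3], with any $\tau>1$, we prove the same error and step bounds for this method on the range
$$\beta u\ge a-b,\qquad(1-\beta)u\le b+2s\tag{1.8}$$
(Theorem 3.3). If $b=a$ and $\beta=1$, every $u>0$ is admitted, even for $s=-a/2$. We also prove that, in the worst case over these hypotheses, no method attains the rate for any $u$ outside (1.8) (Theorem 3.4). Finally, Theorem 3.7 gives additional conditions under which (1.3) itself attains the rate at $s=-a/2$.

Regularizing the linearized equation around the fixed point $x_0$ is due to Bakushinskii [1]. Inner Landweber steps and stopping tests involving the linearized residual appear in Kaltenbacher [12, 13]. Hilbert scale versions were studied by Jin [8] and, with preconditioning and semiiterative acceleration, by Egger [2]. For $s=0$, Jin and Tautenhahn [10] obtained the rate for all $u\ge a$ when $F'$ is Lipschitz continuous, and for smaller $u$ under further structural conditions. For inexact Newton methods in Hilbert scales, the results of [9, 11] keep the restriction $u\le b+2s$ and assume two-sided bounds on $F'$. Neubauer [15] weakened the assumptions of [14] for Landweber iteration. The algorithm above is a variant of these known schemes. To our knowledge, the range (1.8) and the matching lower bounds are new.

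Section 2 treats linear equations with a perturbed operator, and Section 3 contains the nonlinear results. Examples follow in Section 4. Three proofs are deferred to the appendix.

## 2 Linear Problems

Each cycle (1.6) solves a linear problem with the operator $F'(z_{n-1})$, whereas smoothness is measured by $F'(x^\dagger)$. In this section we quantify the effect of that mismatch.

**Assumption 2.1**

- **(L1)** $T:\mathcal X\to\mathcal Y$ is linear and $\|Tx\|\le\overline m\|x\|_{-a}$ for all $x\in\mathcal X$.
- **(L2)** The extension of $T$ to $\mathcal X_s$ is injective and has norm at most $1$.

The adjoint of a bounded operator $K:\mathcal X_s\to\mathcal Y$ is denoted by $K^\sharp=L^{-2s}K^*$.

**Definition 2.2** *On $\mathcal X_s$, let $A=T^\sharp T$ and $\Lambda=A^{1/(2\sigma)}$. Put $\mathcal X_r^s=\mathcal D(\Lambda^{s-r})$ and $|x|_r=\|\Lambda^{s-r}x\|_s$, with $|x|_r=\infty$ outside $\mathcal X^s_r$.*

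This is the shifted scale of [3]. By the spectral theorem, $|x|_r$ is nondecreasing in $r$ and satisfies the interpolation inequality. Moreover $|x|_{-a}=\|Tx\|$. The polar decomposition of $T$ shows that $|T^\sharp w|_{a+2s}\le\|w\|$, and that every $x\in\mathcal X^s_{a+2s}$ equals $T^\sharp w$ for some $w$ with $\|w\|=|x|_{a+2s}$. The Heinz inequality gives (cf. [3, Proposition 3.2])
$$\|x\|_r\le\overline m^{\,(r-s)/\sigma}|x|_r,\qquad s\le r\le0.\tag{2.1}$$
In particular, $\mathcal X_0^s$ is continuously embedded in $\mathcal X$.

**Assumption 2.3** Let $b+2s\ge0$, $t\in(0,1]$, and let $m\ge(a+u)/(2\sigma)$ be an integer.

- **(L3)** $d\in\mathcal X_u^s$ and $|d|_u\le M$, where $M>0$.
- **(L4)** $K=T+E$, where $\|Eh\|\le\varepsilon|h|_{-b}$ on $\mathcal X_s$ and $\varepsilon\le\frac15\min\{t^{a-b},t^{u-b-2s}\}$.
- **(L5)** The polynomials $g_k$ and $r_k(\lambda)=1-\lambda g_k(\lambda)$ satisfy $g_0=0$ and, for some $p\in\{1,2\}$ and $c_0\ge1$,
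$$|r_k(\lambda)|\le1,\qquad|g_k(\lambda)|\le c_0k^p,\qquad\lambda^m|r_k(\lambda)|\le(c_0k^{-p})^m\qquad(k\ge1,\ 0\le\lambda\le\tfrac32).$$

Landweber iteration, $r_k(\lambda)=(1-\lambda)^k$, satisfies (L5) with $p=1$ for every $m$. The $\nu$-methods with $\nu\ge m$, rescaled from $[0,1]$ to $[0,3/2]$, satisfy it with $p=2$; see [5] or [4, Chapter 6].

Since $-b\le2s\le s$, we have $|h|_{-b}\le\|h\|_s$. Hence $G:=KK^\sharp$ has norm at most $(6/5)^2<3/2$. We set
$$\alpha=t^{2\sigma},\qquad[x]_t=|x|_0+t^{-a}\|Tx\|.$$
Let $P$ be the spectral projector of $\Lambda$ for $[t,1]$, and $Q=I-P$. For $r\le r'$,
$$|Qx|_r\le t^{r'-r}|x|_{r'},\qquad|Px|_{r'}\le t^{r-r'}|x|_r.\tag{2.2}$$
Consequently,
$$|x|_r\le t^{-r}[x]_t\quad(-a\le r\le0),\qquad[Qx]_t\le2t^r|x|_r\quad(r\ge0).\tag{2.3}$$

**Lemma 2.4** *Under Assumptions 2.1 and 2.3, for $x\in\mathcal X_0^s$ and $w\in\mathcal Y$,*
$$|E^\sharp w|_{b+2s}\le\varepsilon\|w\|,\qquad\|Kx\|\le2t^a[x]_t,\qquad[K^\sharp w]_t\le4t^{-a}\big(\alpha\|w\|+\|Gw\|\big).\tag{2.4}$$

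**Proof** The first estimate is the dual form of $\|Eh\|\le\varepsilon\|\Lambda^{s+b}h\|_s$. By (2.3) and (L4), $\|Ex\|\le\varepsilon t^b[x]_t\le\frac15t^a[x]_t$, which gives the second. It also gives
$$[x]_t\le|Qx|_0+2t^{-a}\|Tx\|\le|Qx|_0+2t^{-a}\|Kx\|+\tfrac25[x]_t,$$
so that $[x]_t\le2|Qx|_0+4t^{-a}\|Kx\|$. Now take $x=K^\sharp w\in\mathcal X^s_{b+2s}\subset\mathcal X_0^s$. By (2.2),
$$|QK^\sharp w|_0\le(t^{a+2s}+\varepsilon t^{b+2s})\|w\|\le2\alpha t^{-a}\|w\|,$$
and the third estimate follows. ∎

The next proposition is the key step. It turns the source condition for $T$ into an approximate source condition (in the spirit of [7]) for $K$, without any bound on $u$ other than the one implicit in (L4).

**Proposition 2.5** *Under Assumptions 2.1 and 2.3, there is $\zeta\in\mathcal X_0^s$ such that, with $C_0=68+13m$,*
$$d=\zeta+K^\sharp G^{m-1}v,\qquad v=\alpha^{-m}K\zeta,\qquad[\zeta]_t\le C_0Mt^u.$$

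The proof is in the appendix. For $\tau>1$ we fix
$$\theta=\frac{\tau-1}3,\qquad\kappa=\frac{\theta}{2C_0},\qquad C_1=C_0+\frac{4\tau(5+4c_0^2)}\kappa.$$

**Theorem 2.6** *Let Assumptions 2.1 and 2.3 hold, let $\Delta=Mt^{a+u}/\kappa$, and suppose that $\|f-Kd\|\le(1+\theta)\Delta$. Put $\xi_k=K^\sharp g_k(G)f$. Then there is a first index $k$ with $\|f-K\xi_k\|\le\tau\Delta$, and it satisfies*
$$k^p\le4c_0t^{-2\sigma},\qquad[\xi_k-d]_t\le C_1Mt^u.$$

**Proof** By Proposition 2.5 and (2.4), $\|K\zeta\|\le\theta\Delta$. Hence
$$f=G^mv+f_1,\qquad\|v\|\le\theta\Delta\alpha^{-m},\qquad\|f_1\|\le(1+2\theta)\Delta,$$
where $f_1=f-Kd+K\zeta$. For $j\ge1$,
$$\|f-K\xi_j\|=\|r_j(G)f\|\le(1+2\theta)\Delta+(c_0j^{-p}/\alpha)^m\theta\Delta.$$
This is at most $\tau\Delta$ once $j^p\ge c_0/\alpha$, which proves the bound on $k$.

Next, $\xi_k-d=K^\sharp\omega-\zeta$ with
$$\omega=g_k(G)f_1-r_k(G)G^{m-1}v,\qquad G\omega=f_1-r_k(G)f.$$
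The stopping rule gives $\|G\omega\|\le2\tau\Delta$ and
$$\|r_k(G)G^mv\|\le\|r_k(G)f\|+\|f_1\|\le2\tau\Delta.$$
Since $\lambda^{m-1}\le\alpha^{m-1}+\lambda^m/\alpha$, it follows that $\|r_k(G)G^{m-1}v\|\le3\tau\Delta/\alpha$. Also $\|g_k(G)f_1\|\le4c_0^2\tau\Delta/\alpha$. Thus (2.4) yields
$$[\xi_k-d]_t\le4t^{-a}(5+4c_0^2)\tau\Delta+C_0Mt^u=C_1Mt^u.\qquad∎$$

## 3 Nonlinear Problems

**Assumption 3.1**

- **(N1)** $F$ is continuous and Fréchet differentiable, and $F(x^\dagger)=y$.
- **(N2)** $T:=F'(x^\dagger)$ satisfies Assumption 2.1.
- **(N3)** For some $\rho,c>0$, the set $\mathcal B_\rho=\{x:|x-x^\dagger|_0\le\rho\}$ lies in $\mathcal D(F)$, and
$$\|(F'(x)-T)h\|\le c\,|x-x^\dagger|_0^\beta\,|h|_{-b}\qquad(x\in\mathcal B_\rho,\ h\in\mathcal X).$$
- **(N4)** $d:=x^\dagger-x_0\in\mathcal X_u^s$ and $|d|_u\le M$, where $M>0$.

**Remark 3.2** These are Assumptions 3.1 and 3.3 of [3] without the restriction (1.5), and with injectivity required only on $\mathcal X_s$ rather than on $\mathcal X_{-a}$. The inclusion $x_0\in\mathcal B_\rho$ will follow from the smallness condition below. By the mean value inequality, (N3) implies
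$$\|F(x^\dagger+e)-y-Te\|\le c\,|e|_0^\beta|e|_{-b},\qquad|e|_0\le\rho.\tag{3.1}$$

The iterates (1.6) can be written as
$$x_{n,k}=x_0+K_n^\sharp g_k(K_nK_n^\sharp)f_n,\qquad f_n=y^\delta-F(z_{n-1})+K_n(z_{n-1}-x_0),\tag{3.2}$$
with the Landweber polynomials. We allow any family satisfying (L5) in (3.2).

**Theorem 3.3** *Let Assumption 3.1, (L5) and (1.8) hold, and let $\tau>1$. Put*
$$\gamma=\min\{\beta u-(a-b),\ b+2s-(1-\beta)u\}\ge0,\qquad t_*=(\|Td\|/M)^{1/(a+u)}\le1.$$
*There are $\eta,C>0$, depending only on $a,s,u,\tau,m,c_0$, with the following property. If*
$$cM^\beta t_*^\gamma\le\eta\qquad\text{and}\qquad Mt_*^u\le\eta\rho,\tag{3.3}$$
*then the method (3.2), (1.7) is well defined for every $\delta>0$, and*
$$|z_N-x^\dagger|_r\le CM^{\frac{a+r}{a+u}}\delta^{\frac{u-r}{a+u}}\qquad(-a\le r\le0),\tag{3.4}$$
$$\sum_{n=1}^Nk_n\le C(M/\delta)^{\frac{2(a+s)}{p(a+u)}},\qquad2^N\le\max\{1,CM/\delta\}.\tag{3.5}$$
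*In particular, $\|z_N-x^\dagger\|=O(\delta^{u/(a+u)})$.*

Condition (3.3) holds whenever $M$ is small, as assumed in [3]. If $\gamma>0$, then $M$ may be arbitrary as long as $\|Td\|$ is small enough. For $p=1$, the step count has the same order as in [3]. A $\nu$-method with $\nu\ge m$ reduces it to the square root.

**Proof** We take $\eta=1/(8C_1^2)$. If $d=0$, then $N=0$ and there is nothing to prove, so let $d\ne0$. Note that (1.8) implies $b+2s\ge0$. Interpolation gives
$$|d|_r\le Mt_*^{u-r}\qquad(-a\le r\le0).\tag{3.6}$$
Hence $x_0\in\mathcal B_\rho$, and by (3.1) and (3.3),
$$\|F(x_0)-y+Td\|\le cM^\beta t_*^{\beta u-(a-b)}\|Td\|\le\tfrac12\|Td\|.$$
By the definition of $N$, $\|F(x_0)-y\|\le(\tau+1)\delta_0$, and so $\|Td\|\le4\tau\delta_0$. If $N=0$, this and (3.6) prove (3.4), and (3.5) is trivial.

Let $N\ge1$. Minimality of $N$ gives $\tau\delta_1<\delta_1+\frac32\|Td\|$, that is,
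$$\theta\delta_0<\|Td\|\le M.$$
This proves the bound on $N$. Define $t_n$ by $Mt_n^{a+u}=\kappa\delta_n$. Since $\kappa\le\theta$, we have $t_n\le t_0\le t_*\le1$. We claim that $e_n=z_n-x^\dagger$ satisfies
$$[e_n]_{t_n}\le C_1Mt_n^u,\qquad0\le n\le N.\tag{3.7}$$
For $n=0$, (3.6) gives
$$[d]_{t_0}\le2(t_*/t_0)^{a+u}Mt_0^u\le(8\tau/\kappa)Mt_0^u\le C_1Mt_0^u.$$

Suppose that (3.7) holds for $n-1$, and write $e=e_{n-1}$ and $t=t_n$. Then $|e|_0\le C_1Mt_*^u\le\rho$. Since $t_{n-1}^{a+u}=2t^{a+u}$, (2.3) yields
$$|e|_0\le2C_1Mt^u,\qquad|e|_{-b}\le2C_1Mt^{u+b}.$$
By (N3) and density, $E=K_n-T$ satisfies $\|Eh\|\le\varepsilon|h|_{-b}$ on $\mathcal X_s$ with
$$\varepsilon=c|e|_0^\beta\le2C_1cM^\beta t^{\beta u}\le2C_1\eta\,t^{\beta u-\gamma}.$$
We have $\beta u-\gamma=\max\{a-b,\,u-b-2s\}$ and $2C_1\eta\le1/5$. Thus (L4) holds. Furthermore,
$$f_n-K_nd=(y^\delta-y)-(F(z_{n-1})-y-Te)+Ee,$$
and (3.1) gives
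$$\|f_n-K_nd\|\le\delta+2\varepsilon|e|_{-b}\le\delta+8C_1^2\eta Mt^{a+u}\le(1+\theta)\delta_n.$$
Theorem 2.6 therefore applies with $\Delta=\delta_n$. It proves (3.7) for $n$, together with $k_n^p\le4c_0t_n^{-2\sigma}$.

Finally, $t_N=(\kappa\delta/M)^{1/(a+u)}$. Estimate (3.4) follows from (3.7) and (2.3), the bound on $\sum k_n$ from a geometric sum, and the last assertion from (2.1). ∎

We now show that (1.8) cannot be enlarged. For a given operator $F$, let $\mathcal S(F)$ be the set of all $x^\dagger$ at which Assumption 3.1 holds with $y=F(x^\dagger)$, $\overline m=1$ and prescribed constants $c,\rho,M$. The best possible worst case error is
$$\operatorname{err}_F(\delta)=\inf_{R:\mathcal Y\to\mathcal X}\ \sup\big\{\|R(y^\delta)-x^\dagger\|:\ x^\dagger\in\mathcal S(F),\ \|y^\delta-F(x^\dagger)\|\le\delta\big\}.$$
The map $R$ is arbitrary and may depend on $F$, $\delta$ and all parameters.

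**Theorem 3.4** *Let $c,\rho,M>0$ be arbitrary. There are spaces $\mathcal X,\mathcal Y$, an operator $L$ and a point $x_0$ for which the following holds.*

*(i) If $\beta u<a-b$, there is an $F$ with $\inf_{\delta>0}\operatorname{err}_F(\delta)>0$.*

*(ii) Let $v>0$ satisfy $v\ge a+2s$ and $(1-\beta)v\ge b+2s$, the latter strictly if $\beta=1$. Then there are $F$ and $C>0$ with $\operatorname{err}_F(\delta)\ge C\delta^{v/(a+v)}$ for all small $\delta$.*

The proof is in the appendix.

**Remark 3.5** Suppose that (1.8) fails. Either (i) applies, or $\beta u\ge a-b$ and $(1-\beta)u>b+2s$. In the second case, adding the two inequalities gives $u>a+2s$, so (ii) applies with some $v<u$. Hence, for small $M$, *the rate $\delta^{u/(a+u)}$ can be guaranteed under Assumption 3.1 if and only if (1.8) holds.*

More can be said if $\beta<1$ and $\bar u:=(b+2s)/(1-\beta)$ is positive with $\beta\bar u\ge a-b$. Then $v=\bar u$ is admissible in (ii). For $u>\bar u$ and small $M$, the best rate that can be guaranteed is therefore exactly $\delta^{\bar u/(a+\bar u)}$. The restarted iteration attains it, because $|d|_{\bar u}\le|d|_u$.

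We return to (1.3) with $s=-a/2$. Example 4.1 shows that Assumption 3.1 alone gives no Hölder rate here. What is missing is that the nonlinear part of the update,
$$\mathcal N(e)=F'(x^\dagger+e)^\sharp\big(F(x^\dagger+e)-y\big)-Ae,$$
should preserve smoothness.

**Assumption 3.6**

- **(N5)** For $|e|_0,|\tilde e|_0\le\rho$,
$$|\mathcal N(e)-\mathcal N(\tilde e)|_0\le c\big(|e|_0+|\tilde e|_0\big)\|T(e-\tilde e)\|+c\big(\|Te\|+\|T\tilde e\|\big)|e-\tilde e|_0.$$
- **(N6)** For $|e|_u\le\rho$, $\ |\mathcal N(e)|_u\le c\,|e|_u\|Te\|$.

**Theorem 3.7** *Let Assumptions 3.1 and 3.6 hold with $s=-a/2$, $b=a$, $\beta=1$ and some $u>0$. Let $\tau>1$, and let $M$ be sufficiently small. Then the iteration (1.3), (1.4) satisfies*
$$|x_{k_*}^\delta-x^\dagger|_0\le CM^{\frac a{a+u}}\delta^{\frac u{a+u}},\qquad k_*\le C(M/\delta)^{\frac a{a+u}},$$
*with $C$ independent of $\delta$ and $M$.*

This proof is also in the appendix.

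## 4 Examples

The first example and the proof of Theorem 3.4 use a common setting. Let $\mathcal X=\mathcal Y$ have an orthonormal basis $(\varphi_j)_{j\ge0}$, and put
$$t_j=2^{-j},\qquad L\varphi_j=t_j^{-1}\varphi_j,\qquad x^{(j)}=\langle x,\varphi_j\rangle.$$
Fix $\chi\in C_c^\infty(\frac12,\frac32)$ with $\chi(1)=1$ and $\chi'(1)=0$. If $T=L^{-a}$, then $|\cdot|_r=\|\cdot\|_r$.

**Example 4.1** *Saturation of (1.3).* Let $u_0=b+2s\ge0$, $0<M\le\rho$, and $g=\sum_{j\ge1}j^{-1}t_j^b\varphi_j\in\mathcal X_b$. Define
$$F(x)=L^{-a}x+\mu\,\chi(x^{(0)}/M)\langle x,g\rangle\varphi_0,\qquad x^\dagger=0,\qquad x_0=M\varphi_0.$$
Then $T=L^{-a}$ and $|d|_u=M$ for every $u$. The operator $F'(x)-T$ vanishes for $\|x\|\le M/2$, and on $\mathcal B_\rho$ it satisfies $\|(F'(x)-T)h\|\le C\mu\|h\|_{-b}$. Hence (N3) holds with any prescribed $c$ if $\mu>0$ is small.

Take $y^\delta=y=0$ and $\delta$ small. Since $F(x_0)=M\varphi_0$ and $F'(x_0)^*\varphi_0=\varphi_0+\mu g$, the first step gives
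$$x_1^\delta=-M\mu\sum_{j\ge1}j^{-1}t_j^{u_0}\varphi_j\in\mathcal X_{u_0}.$$
From then on the coordinate $x^{(0)}$ vanishes, and $x_k^\delta=(I-L^{-2\sigma})^{k-1}x_1^\delta$. Consequently $\|F(x_k^\delta)\|\le Ck^{-(a+u_0)/(2\sigma)}$ and $1\le k_*\le C\delta^{-2\sigma/(a+u_0)}$.

Choose $j$ with $t_j\le\delta^{1/(a+u_0)}<2t_j$. Then $(1-t_j^{2\sigma})^{k_*-1}$ is bounded away from zero, and the $j$th coordinate shows that
$$\|x_{k_*}^\delta-x^\dagger\|\ge C'\,\frac{\delta^{u_0/(a+u_0)}}{|\log\delta|},\qquad C'>0.$$
So (1.3) misses the rate for every $u>b+2s$. For $s=-a/2$ and $b=a$, it has no Hölder rate at all.

**Example 4.2** *A Hammerstein equation* (cf. [3, Example 4.3]). Let
$$F:H^1(0,1)\to L^2(0,1),\qquad F(x)=\int_0^{\,\cdot}\Phi(x),$$
where $\Phi\in C^{2,\beta}_{\rm loc}(\mathbb R)$ and $\Phi'(x^\dagger)>0$ on $[0,1]$. The scale is generated by $L^2x=x-x''$ with Neumann conditions. Thus $\mathcal X_0=H^1$, $\mathcal X_{-1}=L^2(0,1)$ and $\mathcal X_{-2}=(H^1)'$. From
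$$\langle Th,w\rangle=\int_0^1h\,\Phi'(x^\dagger)\Big(\int_\cdot^1w\Big)$$
we obtain (L1) with $a=2$. Since $T$ is injective on $L^2(0,1)$, (L2) holds for $-1\le s\le0$ after scaling $F$.

Put $\phi=\Phi'(x)/\Phi'(x^\dagger)-1$. On bounded sets, $\|\phi\|_{H^1}\le C\|x-x^\dagger\|_{H^1}^\beta$. Integration by parts gives
$$(F'(x)-T)h=\phi\,Th-\int_0^{\,\cdot}\phi'\,Th,$$
which proves (N3) with $b=2$. For small source elements, Theorem 3.3 thus covers all $u>0$ with $(1-\beta)u\le2+2s$, whereas (1.5) requires $u\le2+2s$. For $\Phi(x)=x^2$ and $s=-1$, every $u>0$ is covered.

**Example 4.3** *Identification of a potential* (cf. [3, Example 4.4]). Let $\Omega$ be a smooth bounded domain of dimension at most three, $f\in L^2(\Omega)$ and $g\in H^{3/2}(\partial\Omega)$. Let $F(q)=U_q$ solve
$$-\Delta U+qU=f\ \text{ in }\Omega,\qquad U=g\ \text{ on }\partial\Omega.$$
Take $\mathcal X=\mathcal Y=L^2(\Omega)$, let $L$ be the square root of the Dirichlet Laplacian, and put $a=2$, $s=-1$. We assume $q^\dagger\ge0$ and $\min U_\dagger>0$, where the subscript $\dagger$ refers to $q^\dagger$. The constant scaling factor needed for (L2) is suppressed.

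For $q$ near $q^\dagger$, the operator $D_q=-\Delta+q$ is an isomorphism $\mathcal X_{r+2}\to\mathcal X_r$ for $r=0$, and by duality and interpolation for $-2\le r\le0$. We have
$$F'(q)h=-D_q^{-1}(hU_q),\qquad F'(q)^*w=-U_qD_q^{-1}w.$$
Since $H^2$ is an algebra, $T^*:\mathcal X\to\mathcal X_2$ is an isomorphism, and $q\mapsto F'(q)^*\in\mathcal L(\mathcal X,\mathcal X_2)$ is Lipschitz continuous near $q^\dagger$. Hence $|\cdot|_0\sim\|\cdot\|$, and (N1)–(N3) hold with $b=2$, $\beta=1$. Theorem 3.3 applies for every $u>0$ if $M$ is small.

We now verify Assumption 3.6 for $0<u<1/2$, assuming $q^\dagger,f\in H^u(\Omega)$ and $g\in H^{3/2+u}(\partial\Omega)$. Here $\mathcal X_u=H^u$. We use elliptic regularity and the standard product estimates
$$\|\phi\psi\|_{H^u}\le C\|\phi\|_{H^u}\|\psi\|_{H^2},\qquad\|\phi\psi\|_{H^{2+u}}\le C\big(\|\phi\|_{H^{2+u}}\|\psi\|_{H^2}+\|\phi\|_{H^2}\|\psi\|_{H^{2+u}}\big).$$
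They show that $U_q\in H^{2+u}$ and $D_q^{-1}:H^u\to H^{2+u}$ are uniformly bounded for $q$ near $q^\dagger$ in $H^u$. They also show that $T^\sharp=\Delta(U_\dagger D_\dagger^{-1}\,\cdot)$ is an automorphism of $H^u$. Since $TT^\sharp$ maps $\mathcal X$ isomorphically onto $\mathcal X_2$, interpolation gives
$$\mathcal X_u^s=T^\sharp\,\mathcal R\big((TT^\sharp)^{u/2}\big)=H^u$$
with equivalent norms.

For $q=q^\dagger+e$ we have $F(q)-y=Te-D_q^{-1}(e\,Te)$. Therefore
$$\mathcal N(e)=(S_e-S_0)Te,\qquad S_ew:=\Delta\Big(U_qD_q^{-1}\big(w-D_q^{-1}(ew)\big)\Big).$$
Because $2-u>3/2$, we have $L^1\subset\mathcal X_{u-2}$, and thus $\|D_q^{-1}(ew)\|_{H^u}\le C\|e\|\|w\|$. In particular, $e\mapsto S_e\in\mathcal L(\mathcal X)$ is Lipschitz continuous near $0$, which gives (N5). Next,
$$(S_e-S_0)w=-\Delta\Big(D_q^{-1}(eU_\dagger)\cdot D_q^{-1}w+U_\dagger D_\dagger^{-1}(eD_q^{-1}w)+U_qD_q^{-2}(ew)\Big).$$
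The product estimates yield
$$\|(S_e-S_0)w\|_{H^u}\le C\big(\|e\|_{H^u}\|w\|+\|e\|\|w\|_{H^u}\big).$$
By interpolation,
$$\|Te\|_{H^u}\le C\|Te\|^{1-u/2}\|e\|^{u/2},\qquad\|e\|^{1+u/2}\le C\|Te\|^{u/2}\|e\|_{H^u}.$$
Taking $w=Te$ proves (N6).

By Theorem 3.7, if $\|q^\dagger-q_0\|_{H^u}$ is small, the original iteration with $s=-1$ has error $O(\delta^{u/(2+u)})$ after $O(\delta^{-2/(2+u)})$ steps. Piecewise constant potentials with Lipschitz interfaces lie in $H^u$ for all $u<1/2$. The limiting error exponent $1/5$ is the one observed numerically, on a square, in [3].

## Appendix

**Proof of Proposition 2.5** Put $H=K^\sharp K$ and
$$R_j=\phi_j(H),\qquad\phi_j(\lambda)=\frac{\alpha^{m-j}\lambda^j}{\alpha^m+\lambda^m},\qquad0\le j\le m.$$
Then $0\le\phi_j\le1$, $\lambda\phi_j=\alpha\phi_{j+1}$ for $j<m$, and $R_0+R_m=I$. With $\zeta=R_0d$, we have $d-\zeta=\alpha^{-m}H^m\zeta=K^\sharp G^{m-1}v$. It remains to estimate $[\zeta]_t$.

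For $j<m$, we have $R_jK^\sharp=K^\sharp\phi_j(G)$, and (2.4) gives
$$[R_jK^\sharp w]_t\le8\alpha t^{-a}\|w\|=8t^{a+2s}\|w\|.\tag{A.1}$$
For $j\ge1$, we have $R_jx=\alpha^{-1}R_{j-1}K^\sharp Kx$, so that $[R_jx]_t\le16[x]_t$. Using $R_0=I-R_m$, we obtain
$$[R_jx]_t\le17[x]_t,\qquad0\le j\le m,\quad x\in\mathcal X_0^s.\tag{A.2}$$

We next claim that
$$[R_jh]_t\le53\,t^{b+2s}|h|_{b+2s},\qquad j<m.\tag{A.3}$$
Let $\Gamma$ be the supremum of $[R_jh]_t$ over $|h|_{b+2s}\le1$. It is finite by (A.2). For such $h$, (2.2) allows us to write $Ph=T^\sharp w$ with $\|w\|\le t^{b-a}$. Then
$$h=Qh+K^\sharp w-E^\sharp w,\qquad|E^\sharp w|_{b+2s}\le\varepsilon t^{b-a}\le\tfrac15.$$
By (2.3), (A.1) and (A.2), $\Gamma\le(34+8)t^{b+2s}+\Gamma/5$. This proves (A.3).

Now let $d_j=A^{-j}Pd$. By (2.2),
$$|d_j|_r=|Pd|_{r+2\sigma j}\le M\max\{1,t^{u-r}\alpha^{-j}\}.\tag{A.4}$$
Since $H-A=K^\sharp E+E^\sharp T$,
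$$d_j=Hd_{j+1}-K^\sharp Ed_{j+1}-E^\sharp Td_{j+1}.$$
Apply $\alpha^jR_j$, use $R_jH=\alpha R_{j+1}$, and sum over $j<m$. This gives
$$\zeta=R_0Qd+\alpha^mR_md_m-\sum_{j=0}^{m-1}\alpha^jR_j\big(K^\sharp Ed_{j+1}+E^\sharp Td_{j+1}\big).\tag{A.5}$$
We have $[Qd]_t\le2Mt^u$ by (2.3). Since $2\sigma m\ge a+u$, (A.4) gives $\alpha^m[d_m]_t\le2Mt^u$. By (A.2), the first two terms of (A.5) contribute at most $68Mt^u$.

For the terms of the sum, (A.1), (A.3), (A.4) and (2.4) yield
$$\alpha^j[R_jK^\sharp Ed_{j+1}]_t\le8\alpha^jt^{a+2s}\varepsilon|d_{j+1}|_{-b}\le8\varepsilon M\max\{t^{a+2s},t^{u+b-a}\},$$
$$\alpha^j[R_jE^\sharp Td_{j+1}]_t\le53\alpha^jt^{b+2s}\varepsilon|d_{j+1}|_{-a}\le53\varepsilon M\max\{t^{b+2s},t^{u+b-a}\}.$$
By (L4), these two bounds add up to at most $\frac{61}5Mt^u\le13Mt^u$. ∎

**Proof of Theorem 3.4** We work in the setting of Section 4 with $x_0=0$. We use the usual two-point bound: if $x,\tilde x\in\mathcal S(F)$ and $\|F(x)-F(\tilde x)\|\le\delta$, then $\operatorname{err}_F(\delta)\ge\|x-\tilde x\|/2$.

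Suppose that $F$ is differentiable on $\mathcal X$ and
$$\|(F'(x)-F'(\tilde x))h\|\le\tfrac c4\|x-\tilde x\|^\beta\|h\|_{-b}\qquad\text{for all }x,\tilde x,h.\tag{A.6}$$
Then (N1)–(N3) hold at every point $x^\dagger$ at which
$$\tfrac14\|h\|_{-a}\le\|F'(x^\dagger)h\|\le\|h\|_{-a}\qquad\text{for all }h.\tag{A.7}$$
Indeed, (N2) is immediate, and $\|h\|\le|h|_0$ by (2.1). Moreover, $\|h\|_{-b}\le4|h|_{-b}$. This follows from (2.1) if $-b\ge s$, and from the lower bound in (A.7) and the Heinz inequality if $-b<s$.

(i) Let $\ell=Mt_j^u$ and
$$F(x)=L^{-a}x-t_j^a\ell\,\chi(x^{(j)}/\ell)\varphi_j.$$
At both $0$ and $\ell\varphi_j$, the value of $F$ is $0$ and its derivative is $L^{-a}$. Also $\|\ell\varphi_j\|_u=M$. The Hölder constant in (A.6) is at most
$$Ct_j^{a-b}\ell^{-\beta}=CM^{-\beta}t_j^{a-b-\beta u},$$
which is below $c/4$ for large $j$. Both points then lie in $\mathcal S(F)$, and $\operatorname{err}_F(\delta)\ge\ell/2$ for all $\delta$.

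(ii) Put $\vartheta=\frac12M\,4^{-(u-s)/(2\sigma)}$. Let $0<\mu\le1/2$, and let $J$ be so large that $t_J^{2\sigma}\le1/2$. For $j\ge J$, set $\mu_j=\mu t_j^{v-2s}$ and consider the matrix
$$W_j=\begin{pmatrix}1&\mu_j\\ t_j^{2s}\mu_j&t_j^{2s}(\mu_j^2+t_j^{2a})\end{pmatrix}.$$
It is similar to a symmetric matrix with upper left entry $1$, so its largest eigenvalue satisfies $\lambda_j\ge1$. The eigenvalue equations show that $(\vartheta,\ell_j)$ is a corresponding eigenvector, where
$$\ell_j=\frac{\lambda_j}{\lambda_j-t_j^{2\sigma}}\,\bar\ell_j,\qquad\bar\ell_j:=\vartheta\mu t_j^v.$$
In particular, $\bar\ell_j\le\ell_j\le2\bar\ell_j\le\vartheta$. With $\psi(\xi)=(\xi-1)\chi(\xi)$, define
$$F(x)=\frac12\Big(L^{-a}x+\sum_{j\ge J}\mu_j\ell_j\,\psi(x^{(j)}/\ell_j)\,\varphi_0\Big).$$
Since $\sum\mu_j<\infty$, $F$ is continuously differentiable.

For $D=\|x-\tilde x\|$, the left-hand side of (A.6) is at most
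$$C\|h\|_{-b}\sum_{j\ge J}\mu_jt_j^{-b}\min\{1,D/\bar\ell_j\}.$$
If $\beta<1$, then $\mu_jt_j^{-b}\le\mu t_j^{\beta v}=\mu^{1-\beta}\vartheta^{-\beta}\bar\ell_j^{\,\beta}$. Splitting the sum at $\bar\ell_j=D$ into two geometric series bounds it by $C\mu^{1-\beta}\vartheta^{-\beta}D^\beta$. If $\beta=1$, then $b+2s<0$ and the sum is at most $\vartheta^{-1}D\sum_{j\ge J}t_j^{-(b+2s)}$. Thus (A.6) holds for small $\mu$ in the first case and for large $J$ in the second.

Consider the points $\bar x=\vartheta\varphi_0$ and $\bar x_j=\vartheta\varphi_0+\ell_j\varphi_j$. Since $\psi(1)=0$ and $\psi'(1)=1$,
$$2F'(\bar x)h=L^{-a}h,\qquad2F'(\bar x_j)h=L^{-a}h+\mu_jh^{(j)}\varphi_0.$$
As $v\ge a+2s$, we have $|\mu_jh^{(j)}|\le\frac12\|h\|_{-a}$. Hence (A.7) holds at all these points.

On the invariant subspace $\operatorname{span}\{\varphi_0,\varphi_j\}$, the operator $F'(\bar x_j)^\sharp F'(\bar x_j)$ has the matrix $W_j/4$. So each of the points $\bar x,\bar x_j$ is an eigenvector of its own operator $A$, with eigenvalue at least $1/4$. Its own norm $|\cdot|_u$ is therefore at most $4^{(u-s)/(2\sigma)}\cdot2\vartheta=M$, and it belongs to $\mathcal S(F)$. Finally,
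$$\|F(\bar x_j)-F(\bar x)\|=\tfrac12t_j^a\ell_j\le\vartheta\mu t_j^{a+v},\qquad\|\bar x_j-\bar x\|\ge\vartheta\mu t_j^v.$$
For small $\delta$, choose the least $j\ge J$ with $\vartheta\mu t_j^{a+v}\le\delta$ and apply the two-point bound. ∎

**Proof of Theorem 3.7** As in [10], we compare the noisy iterates with the noise-free iterates $x_k$. Put $\mu=u/a$ and $\theta=(\tau-1)/3$. Constants do not depend on $M$, $\delta$ or $k$. Since $A=\Lambda^a$, there is $C_2$ such that, for $r\in\{0,u\}$,
$$|(I-A)^kx|_r\le|x|_r,\qquad\|T(I-A)^kx\|\le C_2(k+1)^{-1-r/a}|x|_r.\tag{A.8}$$

The noise-free errors $e_k=x_k-x^\dagger$ satisfy
$$e_k=-(I-A)^kd-\sum_{j<k}(I-A)^{k-1-j}\mathcal N(e_j).$$
We claim that
$$|e_k|_u\le2M,\qquad\|Te_k\|\le2C_2M(k+1)^{-1-\mu}.\tag{A.9}$$
If this holds for all $j<k$ and $2M\le\rho$, then $|\mathcal N(e_j)|_u\le CM^2(j+1)^{-1-\mu}$ by (N6). Now
$$\sum_{j\ge0}(j+1)^{-1-\mu}<\infty,\qquad\sum_{j<k}(k-j)^{-1-\mu}(j+1)^{-1-\mu}\le C(k+1)^{-1-\mu}.$$
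Hence (A.8) gives (A.9) for $k$, provided $M$ is small. By interpolation, $|e_k|_0\le CM(k+1)^{-\mu}$.

Let $\bar k$ be the least $k\ge0$ with $2C_2M(k+1)^{-1-\mu}\le\theta\delta$. Then
$$\bar k\le C(M/\delta)^{\frac a{a+u}},\qquad\delta\le CM(j+1)^{-1-\mu}\ \ (j<\bar k),\qquad k\delta\le CM(k+1)^{-\mu}\ \ (k\le\bar k).$$
We show by induction that $w_k=x_k^\delta-x_k$ satisfies
$$|w_k|_0\le2k\delta,\qquad\|Tw_k-(y^\delta-y)\|\le(1+\theta)\delta,\qquad k\le\bar k.\tag{A.10}$$
This is clear for $k=0$. Whenever (A.10) holds at an index $j$, we have $|e_j+w_j|_0\le CM(j+1)^{-\mu}\le\rho$ and $\|Tw_j\|\le C\delta$. The recursion is
$$w_{j+1}=(I-A)w_j+T^\sharp(y^\delta-y)+\pi_j,$$
$$\pi_j=(F'(x_j^\delta)-T)^\sharp(y^\delta-y)-\mathcal N(e_j+w_j)+\mathcal N(e_j).$$
Suppose that (A.10) holds for all $j<k\le\bar k$. By the dual form of (N3), and by (N5), we obtain $|\pi_j|_0\le CM\delta(j+1)^{-\mu}$ for these $j$. Since $a+2s=0$, we also have $|T^\sharp(y^\delta-y)|_0\le\delta$. Therefore $|w_k|_0\le(1+CM)k\delta$. The identity $T\sum_{j<k}(I-A)^jT^\sharp=I-(I-TT^\sharp)^k$ and (A.8) give
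$$\|Tw_k-(y^\delta-y)\|\le\delta+CM\delta\sum_{j<k}(k-j)^{-1}(j+1)^{-\mu}\le(1+CM)\delta.$$
For small $M$, this proves (A.10).

At $k=\bar k$, the estimates (3.1), (A.9) and (A.10) yield
$$\|F(x_{\bar k}^\delta)-y^\delta\|\le\theta\delta+(1+\theta)\delta+CM\delta\le\tau\delta$$
for small $M$. Hence $k_*\le\bar k$. By (3.1) and (1.4), $\|T(e_{k_*}+w_{k_*})\|\le2(\tau+1)\delta$, and so $\|Te_{k_*}\|\le C\delta$. Interpolating with $|e_{k_*}|_u\le2M$, we conclude that
$$|x_{k_*}^\delta-x^\dagger|_0\le|e_{k_*}|_0+2\bar k\delta\le CM^{\frac a{a+u}}\delta^{\frac u{a+u}}.\qquad∎$$
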